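\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Maximizing Dirichlet eigenvalues among convex sets containing a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of the $k$-th Dirichlet-Laplace eigenvalue among convex bodies in $\R^d$ which have prescribed volume and contain the unit ball. For every $d\ge2$ and $k\ge1$ we prove that, once the volume exceeds a threshold depending on $d$ and $k$, the maximizer is the convex hull of the ball and one point, and is unique up to rotation. For $d=2$ and $k=1$ the same holds when the area is sufficiently close to $\pi$. Some restriction on the volume is necessary in general: for $k=d+1$ and volumes close to that of the ball, this shape is not optimal. The thresholds are not computed, and intermediate volumes remain open.
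\end{abstract}

\section{Introduction}

At fixed volume, the Dirichlet-Laplace eigenvalues $\lambda_1\le\lambda_2\le\dots$ of a convex body can be made arbitrarily large by flattening it. Their maximization becomes meaningful when the body must contain a given obstacle. Lamboley, Novruzi and Pierre \cite{LNP} proved that planar convex maximizers of $\lambda_1$ are polygonal away from the inclusion constraints. Their result does not determine the number of vertices or their positions. This led Bogosel \cite[Problem 8]{Bog} to compute maximizers numerically among convex sets of given area lying between concentric disks of radii $1$ and $2$.

We consider this question in every dimension and for every eigenvalue. Let $B$ be the closed unit ball of $\R^d$. The eigenvalues of a convex body are those of its interior.

\begin{problem}\label{pb}
Given $v>|B|$, solve
\[\max\{\lambda_k(K): K\subset\R^d\text{ convex},\ B\subset K,\ |K|=v\}.\]
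\end{problem}

For $\ell>1$ we call $C_\ell=\conv(B\cup\{\ell e_1\})$, or any rotation of it, a \emph{cone}. Up to rotation there is one cone of each volume $v>|B|$. Our main result is the following reverse Faber-Krahn inequality.

\begin{thm}\label{thm:large}
For every $d\ge2$ and $k\ge1$ there is $v_0(d,k)$ with the following property. If $K\supset B$ is a convex body and $|K|=|C_L|\ge v_0(d,k)$, then
\[\lambda_k(K)\le\lambda_k(C_L).\]
Equality holds if and only if $K$ is a rotation of $C_L$.
\end{thm}

At the other end of the range of volumes, the answer depends on $k$.

\begin{thm}\label{thm:small}
Let $d=2$ and $k=1$. There is $\varepsilon>0$ such that, for $\pi<v<\pi+\varepsilon$, the solutions of Problem \ref{pb} are exactly the cones of area $v$.
\end{thm}

\begin{prop}\label{prop:fail}
Let $d\ge2$ and $k=d+1$. If $v-|B|>0$ is small enough, cones do not solve Problem \ref{pb}.
\end{prop}

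The two theorems remain valid under any outer inclusion constraint which leaves room for the cone. In particular, Theorem \ref{thm:small} solves the two-disk problem of \cite{Bog} for areas near $\pi$. For $d\ge3$, Theorem \ref{thm:large} gives maximizers whose free boundary is not polyhedral. It also implies a bound valid for all convex bodies. Let $\Lambda$ and $\omega$ be the first eigenvalue and the volume of the unit ball of $\R^{d-1}$, and let $-A_1>-A_2>\dots$ be the zeros of the Airy function $\mathrm{Ai}$.

\begin{cor}\label{cor}
Every convex body $K\subset\R^d$ with inradius $\varrho$ satisfies
\[\varrho^2\lambda_k(K)\le\Lambda+A_k\Big(\frac{2\Lambda\omega\,\varrho^d}{d\,|K|}\Big)^{2/3}+C(d,k)\Big(\frac{\varrho^d}{|K|}\Big)^{4/3}.\]
The constants in the first two terms are optimal.
\end{cor}

To our knowledge, solutions of Problem \ref{pb} had not been identified before, even for $d=2$ and $k=1$. Besides \cite{LNP}, the closest result is that of Bogosel \cite{Bog2}, who uses disks with three caps to find the planar maximizers of $\lambda_1$ under width constraints. One difficulty in our setting is that all bodies of volume $v$ circumscribed about $B$ have the same inradius and surface area. The upper bound of P\'olya and Szeg\H o \cite{PS}, extended to all dimensions in \cite{FK}, equals $\lambda_1(B)$ for each of them.

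Several of our tools are classical. The reduction of long domains to one dimensional operators, and the role of the Airy function, are known from \cite{GJ,Fr,FS}. We also use the trial functions of \cite{PS}, an estimate of Fuglede type \cite{Fu}, and the max-min argument behind the strong subadditivity of capacity. Asymptotic analysis alone only shows that a maximizer is close to a cone. The main step of this paper excludes every deviation from a cone, however small. Volume added near the ball lowers the eigenvalue much faster than volume used to lengthen the cone, while volume removed far from the ball has almost no effect. Convexity allows us to choose a comparison cone for which these are, up to controlled errors, the only two changes.

Section \ref{sec:sections} collects estimates for the sections of a convex body, and Section \ref{sec:cone} describes the spectrum of a long cone. Theorem \ref{thm:large} is proved in Sections \ref{sec:rough} and \ref{sec:exact}. Section \ref{sec:small} treats volumes close to $|B|$.

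\section{Sections and their support functions}\label{sec:sections}

Write $d=n+1$ and $z=(x,y)\in\R\times\R^n$, and let $K_x=\{y:(x,y)\in K\}$. The unit ball of $\R^n$ is $B'$, and $\varphi(|y|)$ is its positive normalized first eigenfunction. The mean over $\theta\in\mathbb S^{n-1}$ is denoted by $\av\cdot$. For $n=1$ the sphere has two points and $\nabla_\theta=0$. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ and $k$.

Let $S\subset\R^n$ be compact and convex, with support function $h_S$. Its mean radius, volume radius and Steiner point are
\[b(S)=\av{h_S},\qquad\rho(S)=(|S|/\omega)^{1/n},\qquad s(S)=n\av{h_S\,\theta}.\]
When $0$ is an interior point, $R_S$ denotes the radial function. Steiner's formula and the Aleksandrov inequalities \cite{Sch} state that, for $a,t\ge0$,
\begin{equation}\label{steiner}
|aB'+tS|=\omega\sum_{j=0}^n\binom nj a^{n-j}t^jb_j^j,\qquad b(S)=b_1\ge\dots\ge b_n=\rho(S),
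\end{equation}
with $b_0=1$. For a convex body $K$, the functions $h_{K_x}(\theta)$, $b(K_x)$, $\rho(K_x)$ and $R_{K_x}(\theta)$ are concave in $x$ where they are defined.

\begin{lemma}\label{lem:round}
Suppose $(1-\eta)a\le\rho(S)\le b(S)\le a$ and $|s(S)|\le n\eta a$, where $a>0$ and $\eta\ge0$ is small. Then $0$ is interior to $S$, and $\psi=R_S/a-1$ satisfies
\[|\av\psi|+\av{\psi^2+|\nabla_\theta\psi|^2}\lesssim\eta .\]
Moreover, $\|\psi\|_{W^{1,\infty}}\to0$ as $\eta\to0$, uniformly in $S$.
\end{lemma}

\emph{Proof:} Take $a=1$. For $n=1$ we have $\psi(\pm1)=b(S)-1\pm s(S)$, so assume $n\ge2$. Expanding the identity $\av{h_S^2-|\nabla_\theta h_S|^2/(n-1)}=b_2^2$ in spherical harmonics and using the hypotheses gives $\av{(h_S-1)^2}\lesssim\eta$. By Blaschke's selection theorem $S\to B'$ as $\eta\to0$. Convexity then gives $\psi\to0$ in $W^{1,\infty}$.

Since $\av{(1+\psi)^n}=1+O(\eta)$, we have $|\av\psi|\lesssim\eta+\av{\psi^2}$. The function $h_S-R_S$ is nonnegative and uniformly small, and its mean is at most $-\av\psi$. Therefore
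\[\av{\psi^2}\le2\av{(h_S-1)^2}+2\av{(h_S-R_S)^2}\le C\eta+o(1)\av{\psi^2}.\]
This bounds $\av{\psi^2}$ and $\av\psi$. Finally, the normalized surface area of $S$ is
\[\big\langle R_S^{n-2}(R_S^2+|\nabla_\theta R_S|^2)^{1/2}\big\rangle=b_{n-1}^{n-1}\le1,\]
so that $c\av{|\nabla_\theta\psi|^2}\le1-\av{R_S^{n-1}}\lesssim\eta$. \hfill$\square$

\medskip
In the next lemma the constants also depend on $M$, which will be fixed in terms of $d$ and $k$.

\begin{lemma}\label{lem:trial}
Let $K\supset B$ be convex, let $X_\pm\ge1$, and let $S_\pm\subset K_{\pm X_\pm}\cap MB'$ be nonempty compact convex sets. Put $\sigma_\pm=(1-b(S_\pm))/X_\pm$. There is a linear map $f\mapsto U_f$ from $H_0^1(-cX_-,cX_+)$ to $H_0^1(K)$ which preserves the $L^2$ norm and satisfies
\[\int_K|\nabla U_f|^2\le\int f'^2+\Big(\Lambda+2\Lambda\sigma_\pm|x|+C\frac{1+x^2}{X_\pm^2}\Big)f^2\,dx ,\]
where $\pm$ is the sign of $x$.
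\end{lemma}

\emph{Proof:} For $t=|x|/X_\pm$ small, $K_x$ contains $(1-t)B'+tS_\pm$. Let $R(x,\theta)$ be the radial function of this set. A boundary point with unit normal $\nu$ has the form $\nu+O(t)$, so $|R-1|+|\nabla_\theta R|\lesssim t$. Also $|\partial_xR|\lesssim1/X_\pm$. Formula \eqref{steiner} gives $\av R=1-\sigma_\pm|x|+O(t^2)$.

Set $G(x,y)=\av{R^n}^{-1/2}\varphi(|y|/R)$, extended by zero, and $U_f=fG$. Then $\int G^2dy=1$, $\int G\,\partial_xG\,dy=0$, $\int(\partial_xG)^2dy\lesssim X_\pm^{-2}$ and
\[\int|\nabla_yG|^2dy=\Lambda\frac{\av{R^{n-2}+R^{n-4}|\nabla_\theta R|^2}}{\av{R^n}}=\Lambda+2\Lambda\sigma_\pm|x|+O(t^2).\]
The result follows. \hfill$\square$

\medskip
The Dirichlet eigenvalues of $-\partial_x^2+2\Lambda x/\ell$ on $(0,\infty)$ are $A_j(2\Lambda/\ell)^{2/3}$, and the eigenfunctions decay exponentially on the scale $\ell^{1/3}$. Cutting them off and applying the lemma, we obtain, for $j\le k+1$ and $\ell$ large,
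\begin{equation}\label{onesided}
\lambda_j(K)\le\Lambda+A_j(2\Lambda/\ell)^{2/3}+C\ell^{2/3}X_+^{-2}\qquad\text{if }\sigma_+\le1/\ell,\ X_+\ge\ell^{1/2}.
\end{equation}

\section{The spectrum of a long cone}\label{sec:cone}

Put $x_0=1/\ell$. The sections of $C_\ell$ are the balls $r(x)B'$, where
\[r(x)=\sqrt{1-x^2}\ \text{ on }[-1,x_0],\qquad r(x)=\frac{\ell-x}{\sqrt{\ell^2-1}}\ \text{ on }[x_0,\ell].\]
Let $u_j$ be orthonormal eigenfunctions of $C_\ell$, and define the weight
\[w(x)=\ell^{-1}(3+x)^2\exp(-x/\ell^{1/3}),\qquad x\ge-2.\]

\begin{prop}\label{prop:cone}
There is $c_0>0$ such that the following hold for large $\ell$, with $Y=c_0\ell^{1/3}$.
\begin{enumerate}
\item For $j\le k+1$ we have $-C\ell^{-1}\le\lambda_j(C_\ell)-\Lambda-A_j(2\Lambda/\ell)^{2/3}\le C\ell^{-4/3}$.
\item For $j\le k$, the function $u_j$ depends only on $(x,|y|)$, and $u_j^2+|\nabla u_j|^2\lesssim w(x)$.
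\item On $\partial C_\ell\cap\{x\le Y\}$ we have $|\partial_\nu u_k|^2\gtrsim w(x)$.
\item $-d\lambda_k(C_\ell)/d|C_\ell|\asymp\ell^{-5/3}$.
\end{enumerate}
\end{prop}

\emph{Proof:} 1. The upper bound is \eqref{onesided} with $X_+=\ell$ and $S_+=\{0\}$. For the lower bound, extend $u\in H_0^1(C_\ell)$ by zero to $(-1,\infty)\times B'$. Write $u=f(x)\varphi(|y|)+u^\perp$, orthogonally on each section, and let $\gamma>0$ be the first spectral gap of $B'$. The quantity $\int(|\nabla_yu|^2-\Lambda u^2)dy$ is bounded below both by $\Lambda(r^{-2}-1)f^2$ and by $\gamma\int(u^\perp)^2dy$. Hence, for $0<\epsilon<1$,
\[\int|\nabla u|^2-\Lambda u^2\ge\int\big(f'^2+(1-\epsilon)\Lambda(r^{-2}-1)f^2\big)dx+\epsilon\gamma\|u^\perp\|^2.\]
We have $r^{-2}-1\ge2(x+1)/\ell-C/\ell$. Take $\epsilon$ to be a large multiple of $\ell^{-2/3}$ and apply the min-max principle.

2. Let $u=u_j$. From now on put $\varphi_x=r(x)^{-n/2}\varphi(|y|/r(x))$ and $f(x)=\int u\varphi_x\,dy$. Point 1 and the spectral gaps of the sections give
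\begin{equation}\label{proj}
\|\partial_xu\|^2+\|u-f\varphi_x\|^2\lesssim\ell^{-2/3}.
\end{equation}
The eigenvalue is simple and $f\ne0$, so $u$ is invariant under $O(n)$. Moreover, $\int u^2dy\le2\|u\|\|\partial_xu\|\lesssim\ell^{-1/3}$ for every $x$.

In any convex domain, an eigenfunction with bounded eigenvalue satisfies
\begin{equation}\label{local}
|u(z)|+|\nabla u(z)|\lesssim\|u\|_{L^2(z+B)}.
\end{equation}
This follows from the local bound for the subsolution $|u|$, a barrier in a supporting half-space, and interior gradient estimates. Thus $|u|\lesssim\ell^{-1/6}(r(x)-|y|)$.

Let $Y'$ be a large multiple of $\ell^{1/3}$. If $c_0$ is small, the functions
\[\varphi(|y|)\sin\frac{x+2}{2Y}\ \text{ on }\{x<2Y\},\qquad\varphi\Big(\frac{|y|}{r(Y')}\Big)e^{-(x-Y')/\ell^{1/3}}\ \text{ on }\{x>Y'\}\]
are positive strict supersolutions for $-\Delta-\lambda_j$ in the indicated parts of $C_\ell$. The maximum principle therefore holds there, and bounds $|u|$ by $C\ell^{-1/6}$ times these functions. We conclude using \eqref{local}.

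3. Take $u=u_k$ and $F_\ell(\xi)=\ell^{1/6}f(\ell^{1/3}\xi)$. On $(0,\ell/2)$ we have $\|\partial_x\varphi_x\|_{L^2(dy)}\lesssim1/\ell$. By \eqref{proj} and point 2, every sequence $\ell\to\infty$ has a subsequence along which $F_\ell\to F$ locally uniformly on $[0,\infty)$, with $F(0)=0$ and $\|F\|_{L^2}=1$. Testing the equation for $u$ against $\ell^{-1/6}G(x/\ell^{1/3})\varphi_x$, for $G\in C_c^\infty(0,\infty)$, gives
\[-F''+2\Lambda\xi F=(2\Lambda)^{2/3}A_kF .\]
Indeed, the terms containing $\partial_x\varphi_x$ are $O(\ell^{-4/3})$, while the limit equation appears at order $\ell^{-2/3}$. Thus $F$ is determined up to sign. We choose the sign of $u$, and decrease $c_0$, so that $F>0$ on $(0,2c_0]$.

On the slab $|x-2Y|<2$, estimate \eqref{proj} shows that $\ell^{1/6}u$ tends to $F(2c_0)\varphi$ in $L^2$. The lateral boundary converges smoothly to a cylinder, so the convergence is $C^1$ up to the boundary on a smaller slab. Hence $u\gtrsim\ell^{-1/6}\varphi(|y|/r(2Y))$ at $x=2Y$, and $u>0$ for $x<2Y$ by the maximum principle.

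For $c_0$ small we have $\Lambda/r(2Y)^2\le\lambda_k$. Then $x\varphi(|y|/r(2Y))$ is a subsolution in $(0,2Y)\times r(2Y)B'$, and comparison gives $u(x,0)\gtrsim\ell^{-1/2}x$. Each boundary point with $x\le Y$ is touched by an interior ball of radius at least $1/2$ centered on the axis. Harnack's inequality and Hopf's barrier prove the claim.

4. As $\ell$ increases, the spherical part of the boundary stays fixed and the conical part moves with normal velocity $\asymp(x-x_0)/\ell^2$. This motion is induced by smooth maps, namely the projective transformations preserving $B$ and the axis. Hence $d|C_\ell|/d\ell\asymp1$, and Hadamard's formula \cite{HP}, with points 2 and 3, gives
\[-\frac{d\lambda_k}{d\ell}\asymp\ell^{-2}\int_{\partial C_\ell}(x-x_0)_+|\partial_\nu u_k|^2\asymp\ell^{-5/3}.\]
This completes the proof. \hfill$\square$

\section{A first description of optimal shapes}\label{sec:rough}

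We first show that an optimal body extends far from the ball in only one direction. The reason is the following one dimensional inequality.

\begin{lemma}\label{lem:airy}
Let $E_k$ be the $k$-th eigenvalue on $\R$ of $-\partial_x^2+|x|/\ell_\pm$, where $\pm$ is the sign of $x$ and $\ell_\pm>0$. With $\beta=\min(\ell_+,\ell_-)/(\ell_++\ell_-)$ we have
\[E_k\le(\ell_++\ell_-)^{-2/3}\big(A_k-c\beta^{1/3}\big).\]
\end{lemma}

\emph{Proof:} By scaling assume $\ell_++\ell_-=1$. Let $a(t)=\mathrm{Ai}(-t)$ and $\zeta=\frac23t^{3/2}$. Define a continuous Pr\"ufer angle $\Psi(\zeta)$ by $\tan\Psi=\sqrt t\,a(t)/a'(t)$ and $\Psi(0)=0$. Then
\[\Psi'=1+\frac{\sin2\Psi}{6\zeta},\qquad\Psi(\zeta)\sim c\zeta^{1/3}\ \text{ as }\zeta\to0,\qquad\Psi(Z)=k\pi,\]
where $Z=\frac23A_k^{3/2}>2$. The classical asymptotics $\frac23A_j^{3/2}=(j-\frac14)\pi+o(1)$ give $\Psi-\zeta\to\pi/4$ at infinity. The derivative of $\Psi-\zeta+\cos(2\Psi)/(12\zeta)$ is $-(\sin^22\Psi+3\cos2\Psi)/(36\zeta^2)$, whose modulus is at most $1/(12\zeta^2)$. Therefore
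\begin{equation}\label{phase}
|\Psi(\zeta)-\zeta-\pi/4|\le1/(6\zeta).
\end{equation}

We claim that $\Psi(\zeta)+\Psi(Z-\zeta)>\Psi(Z)$ for $0<\zeta\le Z/2$. For $\zeta\ge1/2$, \eqref{phase} bounds the difference below by $\frac\pi4-\frac13-\frac16-\frac1{12}>0$. For $\zeta\le1/2$ we have $\Psi(\zeta)>\zeta$, because $\Psi'>1$ until $\Psi$ reaches $\pi/2$, and $\Psi$ never returns below that value. On $[Z-\zeta,Z]$ we have $|\Psi'-1|\le1/9$. Hence $\sin2\Psi\le0$ there, and $\Psi(Z)-\Psi(Z-\zeta)\le\zeta$. The claim follows.

Put $\Sigma(\zeta)=\Psi(\beta\zeta)+\Psi((1-\beta)\zeta)$. The claim and the behavior of $\Psi$ at $0$ give $\Sigma(Z)\ge k\pi+c\beta^{1/3}$. Since $|\Sigma'|\le2$ on $[1,\infty)$, the function $\Sigma$ takes all the values $\pi,\dots,k\pi$ on $(0,Z-c'\beta^{1/3}]$. Matching the two decaying solutions at $x=0$ shows that $E>0$ is an eigenvalue exactly when $\Sigma(\frac23E^{3/2})\in\pi\mathbb Z$. This proves the lemma. \hfill$\square$

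\begin{prop}\label{prop:rough}
Let $K\supset B$ be a convex body with $|K|=|C_L|$ and $\lambda_k(K)\ge\lambda_k(C_L)$. Put $X=L^{4/5}$. For $L$ large, after a rotation of $K$:
\begin{enumerate}
\item the sections $K_x$ with $|x|\le X$ lie in $MB'$, where $M\lesssim1$;
\item $s(K_X)=0$, and $K_X$ contains a ball of radius $1-CX/L$;
\item $K\subset\{x>-L^{3/5}\}$;
\item $b(K_X)=1-(1+o(1))X/L$ as $L\to\infty$, uniformly in $K$.
\end{enumerate}
\end{prop}

\emph{Proof:} Note that $|C_L|=\omega L/d+O(1)$ and $\lambda_k(C_L)>\Lambda$. Let $P$ be a point of $K$ farthest from $0$. If $Q\in K$ has distance $H$ from the line $\R P$, the triangle $0PQ$ has inradius at least $H/4$. By convexity, $K$ then contains the product of a disk of radius $\epsilon H/4$ and an $(n-1)$-dimensional ball of radius $1-\epsilon$. For fixed small $\epsilon$ and large $H$, the $k$-th eigenvalue of this product is less than $\Lambda$. Thus $K$ lies within bounded distance of $\R P$, and $|P|\asymp L$.

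For a unit vector $e$ with $|e-P/|P||\le1/2$, let $z(e)$ be the Steiner point of $K\cap\{z\cdot e=X\}$. The map $e\mapsto z(e)/|z(e)|$ is continuous, and its values are within $C/X$ of $P/|P|$. By Brouwer's theorem it has a fixed point, which we take as $e_1$. Points 1 and 2 follow, the ball being a section of $\conv((\{0\}\times B')\cup\{P\})$.

Let $-D$ be the minimum of $x$ on $K$. In Lemma \ref{lem:trial} take $X_+=X$, $S_+=K_X$ and $X_-=\min(X,D)$. If $D>X$ take $S_-=K_{-X}$; otherwise take one point of $K_{-D}$. Define $1/\ell_\pm=\max(\sigma_\pm,1/(2L))$. By convexity, $\ell_+\asymp L$ and $\ell_-\ge\min(D,2L)$, with $\ell_-=D$ when $D\le X$.

Since $b(K_0)\ge1$, concavity gives $\rho(K_x)\le b(K_x)\le1-\sigma_\pm|x|$ on the nonempty sections with $|x|>X$. Integrating, we find
\begin{equation}\label{lengths}
\ell_++\ell_-\ge L-CX ,
\end{equation}
an inequality which is trivial if one of the lengths is $2L$.

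Suppose that $D\ge L^{3/5}$. On each half-line, the first $k$ normalized eigenfunctions of $-\partial_x^2+2\Lambda|x|/\ell_\pm$ are rescaled Airy functions with bounded shifts. They satisfy $|f|\lesssim L^{-1/6}\exp(-|x|/\ell_\pm^{1/3})$. We may therefore cut them off with negligible error and use them in Lemma \ref{lem:trial}. The remainder in that lemma contributes $O(L^{2/3}X^{-2}+L^{-1/3}D^{-1})=O(L^{-14/15})$. Lemma \ref{lem:airy}, with $\beta\gtrsim L^{-2/5}$, and \eqref{lengths} give
\[\lambda_k(K)\le\Lambda+A_k(2\Lambda/L)^{2/3}-cL^{-4/5}+CL^{-13/15}.\]
By Proposition \ref{prop:cone} this is less than $\lambda_k(C_L)$, a contradiction. Point 3 follows.

Now \eqref{lengths} gives $\ell_+\ge L-CX$. On the other hand, \eqref{onesided} and $\lambda_k(K)\ge\lambda_k(C_L)$ give $\ell_+\le(1+o(1))L$. Hence $\sigma_+=1/\ell_+$, which proves point 4. \hfill$\square$

\section{Optimality of the cone for large volumes}\label{sec:exact}

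Let $K$ be as in Proposition \ref{prop:rough}. To prove Theorem \ref{thm:large} we must show that $K$ is a cone. Choose $\ell=(1+o(1))L$ such that the profile of $\mathcal C=C_\ell$ satisfies
\[r(X)=b(K_X).\]
The symbols $r,x_0,w,Y,u_j$ refer to this cone, whose volume may differ from $|K|$.

\subsection{An inner approximation}

Define
\[K'=(B\cap\{x\le x_0\})\cup\conv\big((B\cap\{x=x_0\})\cup(K\cap\{x\ge X\})\big)\subset K.\]
Put $t=(x-x_0)/(X-x_0)$. Then $K'_x=(1-t)r(x_0)B'+tK_X$ on $[x_0,X]$, and $K'_x=K_x$ for $x\ge X$. The function $p=h_{K_X}-r(X)$ satisfies $\av p=0$ and $\av{p\,\theta}=0$. By concavity,
\[h_{K'_x}\le r(x)+tp\quad\text{for }x\ge x_0,\qquad\text{with equality on }[x_0,X].\]
Consequently $K\subset\{x\le\ell\}$, and the nonempty sections satisfy $b(K'_x)\le r(x)$ and $|s(K'_x)|\le n(r(x)-b(K'_x))$. Set
\[\eta(x)=1-\rho(K'_x)/r(x),\qquad x_0\le x<\ell,\]
with $\eta=1$ on empty sections. Lemma \ref{lem:round} applies to $K'_x$, with $a=r(x)$, whenever $\eta(x)$ is small. The function $\eta$ is nondecreasing, because $r-\rho(K'_x)$ is convex on the nonempty sections, nonnegative, and zero at $x_0$.

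Let $\delta=\eta(X)$, so that $\delta\lesssim X/L$. The volume missing beyond $X$ is
\begin{equation}\label{deficit}
\mathcal D=|\mathcal C\cap\{x>X\}|-|K\cap\{x>X\}|\asymp\int_X^\ell r^n\eta\,dx\gtrsim L\delta .
\end{equation}
On $[x_0,X]$, the expansions \eqref{steiner} of $|K'_x|$ and $\omega r(x)^n$ agree for $j=0,1$. Hence
\begin{equation}\label{quadratic}
\eta(x)\lesssim t^2\delta\qquad\text{on }[x_0,X].
\end{equation}
All errors caused by $K'$ will be bounded by
\[\kappa=L^{-29/15}\mathcal D .\]
For instance, $\int wt^2dx\lesssim L^{2/3}X^{-2}=L^{-14/15}$, and $w\le L^{-10}$ for $x\ge X/2$. Thus \eqref{deficit} and \eqref{quadratic} give
\begin{equation}\label{etaint}
\int_{x_0}^\ell wr^n\eta\,dx\lesssim\kappa .
\end{equation}

\subsection{Deformations of the cone}

Let $\Pi(z)=(x_+,0)$ be the projection on the half-axis. Extend a function $\psi$ on $\partial\mathcal C$ so that it is constant on each segment from $\Pi(z)$ to $z\in\partial\mathcal C$. Define
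\[V_\psi(z)=\psi(z)(z-\Pi(z)),\qquad N_1(\psi)=\int_{\partial\mathcal C}w|V_\psi|,\qquad N_2(\psi)=\int_{\mathcal C}w|DV_\psi|^2.\]

Fix a small constant $\eta_0$. Let $x_1=\sup\{x:\eta(x)\le\eta_0\}\ge X$ and $r_1=r(x_1)$. For $x<x_1$, the set $K'$ is the image of $\mathcal C$ under $I+V_{\psi_0}$, where $\psi_0=0$ for $x\le x_0$ and $\psi_0=R_{K'_x}/r(x)-1$ for $x_0<x<x_1$.

Lemma \ref{lem:round} controls $\psi_0$ and $\nabla_\theta\psi_0$. For the remaining derivative we use the concavity of $q=r\psi_0$ in $x$, which gives
\[|\partial_xq(x)|\le\big(|q(x-\sigma)|+|q(x)|+|q(x+\sigma)|\big)/\sigma .\]
For $x\le X/2$ take $\sigma=x-x_0$. From $|q|\lesssim t$ and \eqref{quadratic} we get $|\partial_xq|\lesssim1/X$ and $\av{|\partial_xq|^2}\lesssim\delta/X^2$. For $X/2\le x<x_1-r_1$ take $\sigma=r(x)/2$, so that $x+\sigma<x_1$. Then $\av{|\partial_xq|^2}\lesssim\eta(x+\sigma)$, and $|\partial_xq|$ is uniformly small when $\eta_0$ is small.

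If $x_1<\ell$, multiply $\psi_0$ by a piecewise affine cutoff in $x$ which decreases from $1$ to $0$ on $[x_1-2r_1,x_1-r_1]$, and keep the name $\psi_0$. If $x_1=\ell$, no cutoff is made. In both cases \eqref{deficit} implies
\begin{equation}\label{tip}
|\mathcal C\cap\{x>x_1-3r_1\}|\lesssim\mathcal D .
\end{equation}
We have $|DV_{\psi_0}|\lesssim|\psi_0|+|\nabla_\theta\psi_0|+|\partial_x(r\psi_0)|$. Choose $\eta_0$ so that $\|DV_{\psi_0}\|_\infty\le1/4$. Integrating the preceding bounds as in \eqref{etaint} yields
\begin{equation}\label{psi0}
N_1(\av{\psi_0})+N_2(\psi_0)+\int_{\partial\mathcal C\cap\{x<2Y\}}w(\psi_0^2+|\nabla\psi_0|^2)\lesssim\kappa .
\end{equation}

\subsection{The excess near the ball}

Let $\widetilde K=K\cap\{x\ge-2\}$. For $x\le2Y$ write $\partial\widetilde K$ as the image of $\partial\mathcal C$ under $I+V_{\psi_1}$. In this region $\widetilde K$ contains the ball of radius $1/2$ around each point of the half-axis, and it stays within bounded distance of that half-axis. Thus $F=\psi_1-\psi_0$ is nonnegative, uniformly bounded and uniformly Lipschitz. Set
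\[g=\int_{\partial\mathcal C\cap\{x<Y/2\}}wF,\qquad g_*=\min(g,L^{-2/3}).\]

\begin{lemma}\label{lem:excess}
We have
\begin{equation}\label{volume}
|K|-|\mathcal C|\le CL^{8/5}g_*-\mathcal D
\end{equation}
and
\begin{equation}\label{gradF}
\int_{\partial\mathcal C\cap\{x<Y\}}w\,(F+|\nabla F|^2)\lesssim g+\kappa .
\end{equation}
\end{lemma}

\emph{Proof:} The function $W(x)=b(K_x)-r(x)$ is concave and nonnegative on $[x_0,X]$. For $x\le2Y$, the set $K'_x$ has the Minkowski summand $\frac12B'$. Its surface area measure therefore dominates a constant multiple of the spherical measure. Monotonicity of mixed volumes gives $|K_x|-|K'_x|\gtrsim\av{h_{K_x}-h_{K'_x}}=W$. Together with $\rho(K_x)\le b(K_x)$, this shows that
\[W\lesssim\av F\lesssim W+\eta\qquad\text{on }[x_0,2Y].\]
Since $\int_{Y/4}^{Y/2}w\asymp1$, we have $W\lesssim g$ at some point of $[Y/4,Y/2]$. Concavity implies $W(x)\lesssim g(1+x/Y)$ on $[x_0,X]$. In particular,
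\begin{equation}\label{massF}
\int_{\partial\mathcal C\cap\{x<2Y\}}wF\lesssim g+\kappa .
\end{equation}

The region $x_0<x<X$ contributes at most $C\int W\lesssim\min(gX^2/Y,X)$ to $|K|-|\mathcal C|$. The region $x<x_0$ contributes at most $CLg$ if $K=\widetilde K$. If $K\ne\widetilde K$, then $\widetilde K$ reaches $x=-2$, so $Lg\gtrsim1$. In either case the contribution of this region is also $O(L^{3/5})$, by Proposition \ref{prop:rough}. Hence it is at most $CL^{3/5}\min(Lg,1)$. These bounds prove \eqref{volume}.

To estimate the gradient, let $N$ be the gradient of the gauge function of $\mathcal C$. Explicitly, $N=(x_0,r(x_0)y/|y|)$ in the sector $\{x>x_0|z|\}$, and $N=z/|z|$ elsewhere. This unit field is uniformly Lipschitz at distance at least $1/2$ from the half-axis. It equals the outer normal on $\partial\mathcal C$, where $(z-N)\cdot N=0$. Since $B\subset\widetilde K$, the outer normal $\nu$ of $\widetilde K$ satisfies $z\cdot\nu\ge1$, and so $(z-N)\cdot\nu\ge\frac12|\nu-N|^2$.

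Choose a Lipschitz function $\widetilde w(x)\ge0$ which equals $w$ for $x\le Y$, vanishes for $x\ge2Y$, and satisfies $\widetilde w+(3+x)|\widetilde w'|\lesssim w$. The divergence theorem gives
\[\frac12\int_{\partial\widetilde K}\widetilde w\,|\nu-N|^2\le\int(\mathbf 1_{\widetilde K}-\mathbf 1_{\mathcal C})\di\big(\widetilde w\,(z-N)\big).\]
On $\widetilde K\setminus K'$ the divergence is $O(w)$, so this set contributes $O(g+\kappa)$ by \eqref{massF}. For $x\le2Y$, the symmetric difference of $K'$ and $\mathcal C$ lies in the sector above, where the divergence equals
\[\widetilde w\,\big(d-(n-1)r(x_0)/|y|\big)+\widetilde w'\,(x-x_0).\]
By Lemma \ref{lem:round}, its integral against $\mathbf 1_{K'}-\mathbf 1_{\mathcal C}$ on a section is $O(w\eta)$. Using \eqref{etaint}, we obtain $\int_{\partial\widetilde K}\widetilde w|\nu-N|^2\lesssim g+\kappa$.

Finally, let $\xi$ be a unit tangent vector at $z\in\partial\mathcal C$. Its image under $I+DV_{\psi_1}$ is $\xi+(\partial_\xi\psi_1)(z-\Pi(z))+O(|\psi_1|)$ and is orthogonal to $\nu$. Since $(z-\Pi(z))\cdot\nu\gtrsim1$, we get $|\nabla\psi_1|\lesssim|\nu-N|+|\psi_1|$, with $\nu$ and $N$ evaluated at the image point. Now $\psi_1^2\lesssim\psi_0^2+F$, so \eqref{psi0} and \eqref{massF} give \eqref{gradF}. \hfill$\square$

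\subsection{Comparison of the eigenvalues}

Let $\chi(x)$ be a piecewise affine cutoff which decreases from $1$ to $0$ on $[Y/2,Y]$. For a small constant $\tau_0$, put
\[\psi=\psi_0+\tau\chi F,\qquad\tau=\tau_0g_*/g,\]
with $\tau=0$ if $g=0$. Then $V=V_\psi$ satisfies $\|DV\|_\infty\le1/2$. Multiply $u_1,\dots,u_k$ by a cutoff decreasing from $1$ to $0$ on $[x_1-3r_1,x_1-2r_1]$, unless $x_1=\ell$, and compose with $(I+V)^{-1}$. Since $\psi\le\psi_1$ on the support of $\chi$, the resulting functions $v_1,\dots,v_k$ belong to $H_0^1(K)$.

Write $\lambda_j=\lambda_j(\mathcal C)$ and $Q(f,h)=\int\nabla f\cdot\nabla h-\lambda_kfh$. In the cutoff region $|u_j|\lesssim r\sqrt w$. By \eqref{tip}, the cutoff therefore changes energies and scalar products by $O(L^{-10}\mathcal D)$. A change of variables gives
\begin{equation}\label{expansion}
Q(v_i,v_j)=(\lambda_i-\lambda_k)\delta_{ij}+T_{ij}(\psi)+O(N_2(\psi)+\kappa),
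\end{equation}
where the term linear in $V$ is
\begin{align*}
T_{ij}(\psi)&=\int_{\mathcal C}(\nabla u_i\cdot\nabla u_j-\lambda_ku_iu_j)\di V-\nabla u_i\cdot(DV+DV^T)\nabla u_j\\
&=-\int_{\partial\mathcal C}\partial_\nu u_i\,\partial_\nu u_j\,V\cdot\nu+\int_{\mathcal C}(\lambda_k-\lambda_i)u_iV\cdot\nabla u_j+(\lambda_k-\lambda_j)u_jV\cdot\nabla u_i .
\end{align*}
The integration by parts is valid because eigenfunctions of convex domains are in $H^2$.

The second expression shows that $|T_{ij}(\psi)|\lesssim N_1(\psi)$. The eigenfunctions are invariant under $O(n)$, so $T_{ij}(\psi_0)=T_{ij}(\av{\psi_0})=O(\kappa)$ by \eqref{psi0}. Point 3 of Proposition \ref{prop:cone}, \eqref{psi0} and \eqref{gradF} give
\[T_{kk}(\chi F)\le-cg,\qquad|T_{ij}(\chi F)|\lesssim g+\kappa,\qquad N_2(\psi)\lesssim\tau^2g+\kappa .\]
Let $f=\sum a_jv_j$, with $a=(a',a_k)$ a unit vector. Then $\|f\|^2\asymp1$ and
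\[Q(f,f)\le-cL^{-2/3}|a'|^2-c\tau g\,a_k^2+C\tau g\,|a'|+C\tau^2g+C\kappa .\]
Since $L^{-2/3}\ge\tau g/\tau_0$, Young's inequality bounds the right-hand side by $-c'\tau g+C\kappa$ once $\tau_0$ is fixed small enough. The min-max principle yields
\begin{equation}\label{gain}
\lambda_k(K)\le\lambda_k(\mathcal C)-cg_*+CL^{-29/15}\mathcal D .
\end{equation}

\emph{Proof of Theorem \ref{thm:large}:} By point 4 of Proposition \ref{prop:cone}, there is $\mu\asymp L^{-5/3}$ such that $\lambda_k(\mathcal C)-\lambda_k(C_L)=\mu(|K|-|\mathcal C|)$. Combining this with \eqref{volume} and \eqref{gain}, we get
\[0\le\lambda_k(K)-\lambda_k(C_L)\le-(c-CL^{-1/15})\,g_*-(c-CL^{-4/15})\,L^{-5/3}\mathcal D .\]
For large $L$ this forces $g=\mathcal D=0$. Then $\eta\equiv0$, and Lemma \ref{lem:round} gives $K'=\mathcal C$. Thus $K\supset\mathcal C$, while $|K|\le|\mathcal C|$ by \eqref{volume}. Hence $K=\mathcal C$. \hfill$\square$

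\medskip
\emph{Proof of Corollary \ref{cor}:} Normalize so that $B$ is an inball. For $|K|\ge v_0$ combine Theorem \ref{thm:large}, point 1 of Proposition \ref{prop:cone} and $L=d|K|/\omega+O(1)$. For $|K|<v_0$ use $\lambda_k(K)\le\lambda_k(B)$ and enlarge $C(d,k)$. Long cones show the optimality. \hfill$\square$

\section{Volumes close to that of the ball}\label{sec:small}

\subsection{The first eigenvalue in the plane}

For $0\le q-p<\pi$, let
\[\Gamma(p,q)=\{z\in\R^2:z\cdot(\cos\theta,\sin\theta)\le1\text{ for all }\theta\notin(p,q)\bmod2\pi\}.\]
This is the cone with direction $\vartheta=(p+q)/2$ whose cap has angular radius $\alpha=(q-p)/2$. Its area is $\pi+a(\alpha)$, where $a(\alpha)=\tan\alpha-\alpha$. We set $\Gamma(p,q)=B$ when $p>q$.

Let $K\supset B$ be convex, with $|K|=\pi+a(\alpha_*)$ and $\alpha_*$ small. After a rigid motion we may assume that $\partial K$ touches $B$ at the angle $\pi$. Every cone contained in $K$ then has $[p,q]\subset[-\pi,\pi]$. Let $\Gamma_0$, with parameters $(\alpha_0,\vartheta_0)$, be a largest such cone. Let $\Gamma_*$ be the cone with parameters $(\alpha_*,\vartheta_0)$, and let $\lambda$ and $u>0$ be its first eigenvalue and normalized eigenfunction.

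For $B\subset\Omega\subset\frac{11}{10}B$ define
\[J(\Omega)=\min\Big\{\int_\Omega|\nabla f|^2-\lambda f^2:\ f\in H_0^1(\Omega),\ f=u\text{ on }\tfrac12B\Big\}.\]
The problem is coercive because the first eigenvalue of the annulus $\frac12<|z|<\frac{11}{10}$ exceeds $\lambda_1(B)$. We have $J(\Gamma_*)=0$, and $J(K)<0$ implies $\lambda_1(K)<\lambda$. The functional is nonincreasing under inclusion. Its minimizers are nonnegative, and taking the maximum and minimum of two of them gives
\begin{equation}\label{submod}
J(\Omega\cup\Omega')+J(\Omega\cap\Omega')\le J(\Omega)+J(\Omega').
\end{equation}

Write $G(\alpha,\vartheta)$ for the value of $J$ on a cone. When $q$ increases, respectively when $p$ decreases, $J$ decreases per unit of added area at the rate
\[m_\pm(\alpha,\vartheta)=-\frac{\partial_\alpha G\pm\partial_\vartheta G}{\tan^2\alpha}.\]

\begin{lemma}\label{lem:rate}
For $\alpha_*$ small and $0<\alpha\le\alpha_*$, the function $G$ is smooth, $\partial_\alpha m_\pm\le-c$ and $|\partial_\vartheta m_\pm|\lesssim\alpha_*^{3/2}$. Moreover, $G\to J(B)$ as $\alpha\to0$.
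\end{lemma}

\emph{Proof:} Let $u_B$ be the first eigenfunction of $B$. The Faber-Krahn inequality gives $\lambda_1(B)-\lambda\lesssim\alpha_*^3$. The spectral gap of $\Gamma_*$ then gives $\|u-u_B\|_{H^1}\lesssim\alpha_*^{3/2}$.

Let $U$ be the minimizer for $J(B)$, restricted to $\frac12<|z|<1$. Its Fourier-Bessel series extends it as a solution to $\frac12<|z|<2$, and holomorphically to a fixed complex neighborhood of the unit circle. There $U$ differs from its radial part by $O(\alpha_*^{3/2})$, and it tends to $u_B$ as $\alpha_*\to0$. Writing competitors on a cone $\Gamma$ as $U-f$ and integrating by parts, we find
\[G=J(B)-\int_{\Gamma\setminus B}(|\nabla U|^2-\lambda U^2)+H(\alpha,\vartheta).\]
Here $H$ is the minimum of $\int_{\Gamma\setminus\frac12B}|\nabla f|^2-\lambda f^2$ subject to $f=U$ on $\partial\Gamma$ and $f=0$ on $|z|=\frac12$.

The integral over the cap equals $a(\alpha)P(\alpha,\vartheta)$, where $P$ is analytic up to $\alpha=0$, with uniform bounds. The cap has height $O(\alpha^2)$. Hence $\partial_\alpha P=O(\alpha_*)$, and all derivatives involving $\vartheta$ are $O(\alpha_*^{3/2})$. This integral therefore contributes $o(1)$ to $\partial_\alpha m_\pm$ and $O(\alpha_*^{3/2})$ to $\partial_\vartheta m_\pm$.

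Next, as $\alpha\lesssim\alpha_*\to0$, we have uniformly
\begin{equation}\label{blowup}
\alpha^{-4}H\to H_0>0,
\end{equation}
where $H_0$ is $|\partial_\nu u_B|^2$ times the Dirichlet energy of the harmonic extension of $\frac12(1-|s|)_+^2$ to a half-plane. Indeed, if $f$ is the minimizer, then $\alpha^{-2}f$ is bounded in $H^1$. Its weak limit solves the annulus problem with zero data, so the $L^2$ term is negligible. Flattening the cap changes Dirichlet integrals by a factor $1+O(\alpha)$. Rescaling the boundary data by $\theta-\vartheta=\alpha s$ then gives \eqref{blowup}.

To differentiate this limit we use analyticity. Rotate the cap to direction $0$, so that $\vartheta$ enters only through $U$. In the coordinates $(\theta,\xi)$, with $\xi=\log|z|$, the boundary is $\xi=h_\alpha(\theta)=\log\sec((\alpha-|\theta|)_+)$. For $\zeta$ near $1$, map the cone of parameter $\alpha$ onto that of parameter $\zeta\alpha$ by
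\[(\theta,\xi)\mapsto\Big(\Theta(\theta),\ \xi+\big[h_{\zeta\alpha}(\Theta(\theta))-h_\alpha(\theta)\big]\,\chi_0\big((h_\alpha(\theta)-\xi)/\alpha\big)\Big).\]
Here $\chi_0(s)=(1-s)_+$, and $\Theta$ is odd and piecewise affine, equal to $\zeta\theta$ on $[0,\alpha]$ and to $\theta$ on $[2\alpha,\pi]$.

Since $h_{\zeta\alpha}(\Theta(\theta))=\log\sec(\zeta(\alpha-|\theta|)_+)$, the pulled-back form has coefficients holomorphic in $\zeta$. They differ from the original ones by $O(|\zeta-1|)$ in $L^\infty$, so the form is uniformly coercive on a fixed complex disk around $1$. The boundary data, multiplied by the same cutoff $\chi_0$, give a lift which is holomorphic in $(\zeta,\vartheta)$ and has $H^1$ norm $O(\alpha^2)$.

It follows that $\alpha^{-4}H(\zeta\alpha,\vartheta)$ is bounded and holomorphic for $|\zeta-1|<c$ and $|\operatorname{Im}\vartheta|<c$. Replacing $U$ by its radial part changes it by $O(\alpha_*^{3/2})$ and removes the dependence on $\vartheta$. By Vitali's theorem and Cauchy's estimates, \eqref{blowup} may be differentiated in $\zeta$, and the derivatives involving $\vartheta$ are $O(\alpha_*^{3/2})$. Thus $H$ contributes $-4H_0+o(1)$ to $\partial_\alpha m_\pm$ and $O(\alpha_*^{3/2})$ to $\partial_\vartheta m_\pm$. The last assertion follows from $H=O(\alpha^4)$. \hfill$\square$

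\medskip
\emph{Proof of Theorem \ref{thm:small}:} Put $\Delta=|K\setminus\Gamma_0|=a(\alpha_*)-a(\alpha_0)$. Since $u$ is symmetric about the direction $\vartheta_0$, we have $\partial_\vartheta G(\alpha,\vartheta_0)=0$. Let $m_0=m_\pm(\alpha_0,\vartheta_0)$. Integrating from $\Gamma_0$ to $\Gamma_*$ and using Lemma \ref{lem:rate}, we obtain
\begin{equation}\label{base}
J(\Gamma_0)\le m_0\Delta-c\,\alpha_*^{-2}\Delta^2.
\end{equation}

Every cone contained in $K$ has $\alpha\le\alpha_0$. We claim that it satisfies
\begin{equation}\label{rates}
m_\pm(\alpha,\vartheta)\ge m_0+c(\alpha_0-\alpha)-C\alpha_*^{3/2}|\vartheta-\vartheta_0|\ge m_0-C'\alpha_*^{-3/2}\Delta .
\end{equation}
The first inequality is Lemma \ref{lem:rate}. The second is immediate if $\Delta\ge a(\alpha_*)/2$. Otherwise $\alpha_0\asymp\alpha_*$, and it is immediate if $\alpha\le\alpha_0/2$. In the remaining case put $\xi=(|\vartheta-\vartheta_0|-(\alpha_0-\alpha))_+$. The part of the cone outside $\Gamma_0$ has area $a(\alpha)-a((\alpha-\xi/2)_+)\gtrsim\alpha_*^3\xi$. Hence $\xi\lesssim\alpha_*^{-3}\Delta$, and \eqref{rates} follows.

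Approximate $K$ from inside, in area, by finite unions of cones $\Gamma(p_i,q_i)$ which include $\Gamma_0$. Discarding nested cones, we may assume that both $p_i$ and $q_i$ increase with $i$. Starting from $\Gamma_0$, add in order the cones to its right. The intersection of $\Gamma(p_{i+1},q_{i+1})$ with the preceding union is $\Gamma(p_{i+1},q_i)$. By \eqref{submod}, adding this cone lowers $J$ by at least
\[J(\Gamma(p_{i+1},q_i))-J(\Gamma(p_{i+1},q_{i+1})),\]
which is the integral of $m_+$ with respect to the added area. Then add the cones to the left in the same way, using $m_-$. By \eqref{base} and \eqref{rates}, passing to the limit gives
\[J(K)\le\big(-c\,\alpha_*^{-2}+C'\alpha_*^{-3/2}\big)\Delta^2 .\]
For $\alpha_*$ small this is negative unless $\Delta=0$. Therefore $\lambda_1(K)<\lambda_1(\Gamma_*)$ unless $K=\Gamma_0$. \hfill$\square$

\subsection{A higher eigenvalue for which cones are not optimal}

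\emph{Proof of Proposition \ref{prop:fail}:} For a convex body of revolution $K\subset\R^d$, let $K^\sharp\subset\R^{d+2}$ be the body with the same profile. If $f(x,|y|)$ is the first eigenfunction of $K^\sharp$, the $d-1$ functions $y_if(x,|y|)$ are eigenfunctions of $K$ with eigenvalue $\lambda_1(K^\sharp)$. For the ball,
\[\lambda_*:=\lambda_1(B^\sharp)=\lambda_2(B)=\dots=\lambda_{d+1}(B)<\lambda_{d+2}(B).\]
By continuity, for $K$ near $B$, the eigenvalue $\lambda_{d+1}(K)$ is the larger of $\lambda_1(K^\sharp)$ and the second $O(n)$-invariant eigenvalue of $K$.

Let $K_1$ be a cone whose cap has small angular radius $\alpha$. Let $K_2$ be the ball with two equal opposite caps and the same volume. In dimension $D$, the volume of a cap is asymptotic to a constant times $\alpha^{D+1}$. Consequently
\[|K_2^\sharp\setminus B^\sharp|\big/|K_1^\sharp\setminus B^\sharp|\longrightarrow2^{-2/(d+1)}<1.\]
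Put $\mu_*=2\lambda_*/((d+2)|B^\sharp|)$, which is the squared normal derivative of the normalized first eigenfunction of $B^\sharp$. The Faber-Krahn inequality gives
\[\lambda_{d+1}(K_2)\ge\lambda_1(K_2^\sharp)\ge\lambda_*-\mu_*|K_2^\sharp\setminus B^\sharp| .\]

In dimension $D$ the cone is the image of the ball under a radial map $I+V$, where $|DV|\lesssim\alpha$ and $V$ is supported within $O(\alpha)$ of the pole. Transplanting eigenfunctions as in \eqref{expansion} produces a quadratic error $O(\alpha^{D+2})$. For $D=d+2$ this gives
\[\lambda_1(K_1^\sharp)\le\lambda_*-(\mu_*-o(1))|K_1^\sharp\setminus B^\sharp| .\]
For $D=d$ it bounds the second invariant eigenvalue of $K_1$ by $\lambda_*-c\alpha^{d+1}$, since the corresponding eigenfunction of $B$ has nonzero normal derivative at the pole. For small $\alpha$, both bounds are below the lower bound for $K_2$. Hence $\lambda_{d+1}(K_1)<\lambda_{d+1}(K_2)$. \hfill$\square$

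\section{Conclusions}

Cones are the only solutions of Problem \ref{pb} in two situations:
\begin{itemize}
\item in every dimension and for every fixed $k$, when the volume is large enough;
\item in the plane and for $k=1$, when the area is close enough to $\pi$.
\end{itemize}
We have not computed the thresholds. In particular, our results do not certify the computations of \cite{Bog} at the specific areas $\pi+0.3$ and $3\sqrt3$. For $k=1$ we conjecture that cones solve Problem \ref{pb} at every volume. Proposition \ref{prop:fail} shows that such a statement cannot hold for all $k$.

\end{document}
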